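# The Price of Foresight: Decidability and Analytic Games in Temporal Epistemic Stit Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez Abarca and Broersen analyze *ex ante*, *ex interim* and *ex post* knowledge, and know-how, on branching discrete-time frames in which agents do not forget. Their proof system adopts uniformity of historical possibility, and they reject the own action condition of earlier epistemic stit theories. We determine the consequences of these two decisions when 'until' is added to their language. Under uniformity alone, satisfiability is complete for $\Game\Sigma^1_1$, the class given by winning strategies for analytic objectives. This holds for any number of agents, including one. The logic therefore has no recursive axiomatization, even with an $\omega$-rule, and one of its formulas is satisfiable if and only if $0^\#$ exists. In contrast, satisfiability is decidable if uniformity is dropped, if the own action condition is imposed, or if there is merely a fixed bound on how far ahead agents can tell histories apart.

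## 1 Introduction

Agents are held responsible for outcomes that come with no deadline, such as keeping a facility safe or eventually raising an alarm. The epistemic stit logic of Ramírez Abarca and Broersen [19] distinguishes four kinds of knowledge that bear on responsibility, but its only temporal operators are 'next' and 'last'. To speak of such outcomes one has to add 'always' or 'until'.

Two decisions shape the logic of [19]. Its proof system includes *uniformity of historical possibility*, the stit counterpart of uniform strategies. Following Duijf [2], and against Herzig and Troquard [8] and Horty and Pacuit [10], it omits the *own action condition*, so that agents may know more than they bring about. We have two objectives: (1) to show that, once 'until' is present, this combination is so complex that the validity of a formula can depend on large cardinals, and (2) to show that every other combination of the two conditions is decidable, and that a much weaker restriction than the own action condition already suffices.

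The closest decidability results for stit concern languages with 'next' but no unbounded temporal operators [17, 21], or with such operators but no knowledge [1]. Lorini [13] axiomatizes a temporal stit logic without knowledge. For knowledge and linear time with synchronous perfect recall, Halpern and Vardi showed that validity is decidable without common knowledge, and $\Pi^1_1$-complete with common knowledge among two or more agents [5] (see [4, Table 1]). Van der Meyden and Wong [15] axiomatize branching-time versions without common knowledge. In that tradition the set of runs is arbitrary and knowledge depends on the current state. In stit every maximal chain is a history, and knowledge may depend on the history. Our exact bound rests on both differences.

Hodkinson, Wolter and Zakharyaschev [9] proved undecidability for the product of $\mathrm{CTL}^*$ with $\mathbf{S5}$. There the $\mathbf{S5}$ modality also commutes with 'next', which amounts to forbidding agents to learn. Finkel [3] connected $0^\#$ with the determinacy of games specified by counter automata. We know of no earlier connection of this kind for a logic of knowledge or agency.

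Section 2 presents an example, the syntax and the semantics. Section 3 introduces the frame conditions and states the classification. Sections 4 and 5 treat its negative and positive halves. The technical proofs are given in full in Appendices A–C.

## 2 An Example Involving Foresight

We adapt the bomb squad of [19] to a task with no time limit.

**Example 1.** Agents *luther* and *benji* must keep a device from exploding. In each of infinitely many rounds, each of them cuts a red or a green wire, and both cuts are then disclosed. Consider three cases for what *luther* knows while cutting.

- *a)* He knows the past and his own present cut.
- *b)* He has also seen which wire *benji* is about to cut.
- *c)* He has also read the schedule that *benji* will follow in all later rounds.

In each case we may ask whether *luther* can knowingly ensure that the device stays safe for good. The following language expresses this.

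**Definition 1 (Syntax).** Fix a finite non-empty set $Ags$ of agents and a countable set $P$ of atoms. The language $\mathcal L_{\mathsf{KU}}$ is given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid X\varphi\mid Y\varphi\mid[\alpha]\varphi\mid[Ags]\varphi\mid K_\alpha\varphi\mid\varphi\,U\varphi .$$
We write $\Diamond$ and $\hat K_\alpha$ for the duals of $\Box$ and $K_\alpha$, $F\varphi$ for $\top U\varphi$, and $G\varphi$ for $\neg F\neg\varphi$.

The language of [19] is the $U$-free part. There, *ex ante* knowledge of $\varphi$ is $\Box K_\alpha\Box X\varphi$, and *ex interim* knowledge is $K_\alpha[\alpha]X\varphi$. Our question about *luther* becomes $\Diamond K_{luther}[luther]XG\,\mathit{safe}$.

**Definition 2 (Frames [19]).** An *epistemic branching discrete-time frame*, or *frame*, is a tuple $\langle T,\sqsubset,\mathbf{Choice},\{\sim_\alpha\}_{\alpha\in Ags}\rangle$ as follows.

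- $\sqsubset$ is a strict partial order on a non-empty set $T$ of moments, and the predecessors of any moment form a chain. A *history* is a maximal chain, and $H_m$ is the set of histories containing $m$. On each history, every moment has an immediate successor and an immediate predecessor. A *situation* is a pair $w=\langle m,h\rangle$ with $h\in H_m$. For $k\in\mathbb Z$, $w^{+k}$ is the situation $k$ steps further along $h$.
- $\mathbf{Choice}^m_\alpha$ partitions $H_m$. Histories that share a moment later than $m$ lie in the same cell $(\mathtt{NC})$. Any selection of one cell at $m$ for each agent has non-empty intersection $(\mathtt{IA})$. These intersections form the partition $\mathbf{Choice}^m_{Ags}$.
- $\sim_\alpha$ is an equivalence relation on situations, and $w^{+1}\sim_\alpha v^{+1}$ implies $w\sim_\alpha v$ $(\mathtt{NoF})$.

**Definition 3 (Truth).** A model adds to a frame a valuation, which assigns a set of situations to each atom. Let $w=\langle m,h\rangle$.

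- $\Box\varphi$, $[\alpha]\varphi$ and $[Ags]\varphi$ hold at $w$ iff $\varphi$ holds at $\langle m,h'\rangle$ for all $h'$ in, respectively, $H_m$, the $\alpha$-cell of $h$, and the $Ags$-cell of $h$.
- $K_\alpha\varphi$ holds at $w$ iff $\varphi$ holds at all $v\sim_\alpha w$.
- $X\varphi$ and $Y\varphi$ hold at $w$ iff $\varphi$ holds at $w^{+1}$ and $w^{-1}$, respectively.
- $\varphi U\psi$ holds at $w$ iff, for some $k\in\mathbb N$, $\psi$ holds at $w^{+k}$ and $\varphi$ holds at $w^{+j}$ for $0\le j<k$.

On histories of order type $\mathbb Z$ this is the usual 'until'. Lemma 1 below shows that admitting only such histories does not change which formulas are satisfiable.

## 3 Uniformity, Own Action, and Bounded Foresight

We consider the following conditions, each imposed on all agents.

**Uniformity of historical possibility** $(\mathtt{Unif\text{-}H})$. If $\langle m,h\rangle\sim_\alpha\langle m',h'\rangle$, then every situation at $m$ is $\sim_\alpha$-related to some situation at $m'$. This is the condition behind the axiom $\Diamond K_\alpha\varphi\to K_\alpha\Diamond\varphi$ of [19]. All three cases of Example 1 satisfy it for *luther*, since he always knows the moment.

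**Own action condition** $(\mathtt{OAC})$. If $h$ and $h'$ lie in the same cell of $\mathbf{Choice}^m_\alpha$, then $\langle m,h\rangle\sim_\alpha\langle m,h'\rangle$. This admits case *a)* and excludes case *b)*. Its exclusion of cases like *b)* is the objection raised against it in [19].

**Bounded foresight** $(\mathtt{BF}_d)$, for $d\ge1$. If $h,h'\in H_m$ share the moment $d$ steps after $m$, then $\langle m,h\rangle\sim_\alpha\langle m,h'\rangle$. This is the condition that we propose. It validates $K_\alpha X^d\varphi\to X^d\Box\varphi$. It allows knowledge of the distant future, provided that what is known will be settled within $d$ steps. By $(\mathtt{NC})$, $(\mathtt{OAC})$ implies $(\mathtt{BF}_1)$, and clearly $(\mathtt{BF}_d)$ implies $(\mathtt{BF}_{d+1})$. Case *b)* satisfies $(\mathtt{BF}_1)$, while case *c)* satisfies no $(\mathtt{BF}_d)$.

For a set $\Gamma$ of these conditions, a formula is *$\Gamma$-satisfiable* if it holds somewhere in a model whose frame satisfies $\Gamma$. Frames satisfying $(\mathtt{Unif\text{-}H})$ are called *uniform*.

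Let $\mathbb B=\{0,1\}^2$. In the *game with payoff* $A\subseteq\mathbb B^\omega$, round $t$ consists of a bit $x_t$ played by I and then a bit $z_t$ played by II. Player II wins iff $(x_t,z_t)_{t\in\mathbb N}\in A$. A set $Z\subseteq\mathbb N$ is in $\Game\Sigma^1_1$ if there is a (lightface) $\Sigma^1_1$ set $A\subseteq\mathbb N\times\mathbb B^\omega$ such that $i\in Z$ iff II has a winning strategy for the section $A_i$. Taking payoffs that ignore II's moves shows that $\Pi^1_2\subseteq\Game\Sigma^1_1$.

**Theorem 1.** *Let $Ags$ be finite and non-empty, and let $\Gamma$ be any set of the conditions above.*

1. *If $\Gamma=\{(\mathtt{Unif\text{-}H})\}$, then $\Gamma$-satisfiability for $\mathcal L_{\mathsf{KU}}$ is $\Game\Sigma^1_1$-complete under computable many-one reductions.*
2. *For every other $\Gamma$, it is decidable.*

| | no bound on foresight | $(\mathtt{BF}_d)$ | $(\mathtt{OAC})$ |
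|---|---|---|---|
| without $(\mathtt{Unif\text{-}H})$ | decidable | decidable | decidable |
| with $(\mathtt{Unif\text{-}H})$ | $\Game\Sigma^1_1$-complete | decidable | decidable |

The theorem is proved in ZFC and follows from Propositions 1, 3 and 4.

## 4 Non-axiomatizability

**Proposition 1.** *From an index of a $\Sigma^1_1$ set $A\subseteq\mathbb B^\omega$ one can compute a formula $\theta_A$, whose only modal operators are $\Box$, $X$, $G$ and a single $K_\alpha$, that is satisfiable on a uniform frame iff II has a winning strategy for $A$.*

The proof is in Appendix B. Under uniformity, $\Box K_\alpha\Box$ acts as common knowledge between $\alpha$ and an observer who sees exactly the current moment. This lets a formula check a tiling along chains of histories, as Halpern and Vardi do with common knowledge [5]. The tree of moments encodes a strategy for II. Since every maximal chain is a history, every play of that strategy lies on a history. What $\alpha$ knows along that history then spells out a certificate that II has won. The certificate may depend on the entire play, and this is where unbounded foresight is used.

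Since $\theta_A$ has no stit operators, all choices in its models can be made vacuous. The bound on the number of choices used in [19] therefore does not help. Neither does restricting knowledge to the notions studied there.

**Proposition 2.** *The equivalence in Proposition 1 also holds for a computable formula $\theta'_A$ in which knowledge occurs only in the* ex ante *and* ex interim *forms $\Box K_\alpha\Box X\psi$ and $K_\alpha[\alpha]X\psi$.*

**Proposition 3.** *Satisfiability of $\mathcal L_{\mathsf{KU}}$ on uniform frames is in $\Game\Sigma^1_1$.*

These are proved in Appendices B and C.3, respectively.

**Corollary 1.** *For any number of agents, the following hold over uniform frames.*

1. *Validity for $\mathcal L_{\mathsf{KU}}$ is $\Sigma^1_2$-hard. No recursively presented calculus is sound and complete for it, even if its rules may have countably many premises.*
2. *There is a formula $\theta^\#$ that is satisfiable iff $0^\#$ exists. In particular, $\neg\theta^\#$ is valid if $V=L$, and is not valid if there is a measurable cardinal.*

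*Proof.* For item 1, satisfiability is $\Pi^1_2$-hard by Proposition 1, whereas the theorems of such a calculus form a $\Pi^1_1$ set.

For item 2 we use two published results. If $0^\#$ exists, then all games with lightface $\Sigma^1_1$ payoff are determined (Martin [14]). The proofs of the converse provide a lightface $\Sigma^1_1$ set $J$ of reals that is closed under Turing equivalence, is cofinal in the Turing degrees, and includes a cone only if $0^\#$ exists (Harrington [7]; see also Sami [20]).

Let $A$ be the set of plays that, read as reals, belong to $J$, and let $\theta^\#=\theta_A$. Suppose II has a winning strategy $f$. If I plays any $x\ge_T f$ against it, the play has the degree of $x$. So $J$ includes a cone and $0^\#$ exists. Conversely, no strategy $f$ for I is winning, because II can play some $z\in J$ with $z\ge_T f$. So if $0^\#$ exists, determinacy gives II a winning strategy. ∎

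## 5 Decidability

**Proposition 4.** *If $\Gamma$ contains $(\mathtt{OAC})$ or some $(\mathtt{BF}_d)$, or if $\Gamma=\emptyset$, then $\Gamma$-satisfiability for $\mathcal L_{\mathsf{KU}}$ is decidable.*

The proof has three steps. First, we replace frames by systems of runs indexed by $\mathbb N$ (Appendix A). Second, we replace these by families of trees labeled with sets of types, in which indistinguishability is equality of certain words read off the labels (Appendices C.1 and C.2). Bounded foresight lets us take these words over a finite alphabet while preserving uniformity. Third, we show that the words that can be supported to a given depth of knowledge form a regular language (Appendix C.4). The case $\Gamma=\emptyset$ uses a variant of this argument (Appendix C.5).

**Remark 1.** With two or more agents, none of these problems is elementary. A formula built from the $K_\alpha$, $X$ and $U$ is $\Gamma$-satisfiable iff it is satisfiable in a synchronous system with perfect recall. This follows from Lemma 1, taking the relations for moments and choices to be the identity in one direction and ignoring them in the other. The latter problem is non-elementary [5].

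## 6 Conclusion

Once 'until' is present, uniformity with unrestricted knowledge of the future leaves epistemic stit logic beyond the reach of any effective proof system. Returning to the own action condition restores decidability, but it is not necessary. Under $(\mathtt{BF}_1)$ an agent may still be unsure of its own action and may still know what others are choosing, which are the two kinds of flexibility asked for in [19], and the logic is decidable with or without uniformity. We leave open explicit Hilbert systems for the decidable classes, and the effect of unbounded past operators.

## Appendix A. Systems of Runs

**Definition 4.** A *system* consists of a non-empty set $W$ of *runs*, a valuation of the atoms on $W\times\mathbb N$, and equivalence relations $B_t$, $C^\alpha_t$, $C^{Ags}_t$, $E^\alpha_t$ on $W$, for $t\in\mathbb N$ and $\alpha\in Ags$, such that:

- **(S1)** $B_{t+1}\subseteq C^{Ags}_t\subseteq C^\alpha_t\subseteq B_t$, and $C^{Ags}_t=C^\alpha_t$ if $Ags=\{\alpha\}$.
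- **(S2)** Inside a $B_t$-class, any selection of one $C^\alpha_t$-class for each $\alpha$ has non-empty intersection.
- **(S3)** $E^\alpha_{t+1}\subseteq E^\alpha_t$.
- **(S4)** If $w_{t+1}B_tw_t$ for all $t$, then some $w$ satisfies $wB_tw_t$ for all $t$.

Formulas are evaluated at pairs $(w,t)$. The operators $\Box$, $[\alpha]$, $[Ags]$, $K_\alpha$ quantify over $B_t$, $C^\alpha_t$, $C^{Ags}_t$, $E^\alpha_t$, respectively. The temporal operators change $t$, and $Y\psi$ is false at time $0$.

A *$\Gamma$-system* is one that satisfies the conditions in $\Gamma$, read as follows.

- $(\mathtt{Unif\text{-}H})$: if $w'B_twE^\alpha_tv$, then $w'E^\alpha_tv'B_tv$ for some $v'$.
- $(\mathtt{OAC})$: $C^\alpha_t\subseteq E^\alpha_t$.
- $(\mathtt{BF}_d)$: $B_{t+d}\subseteq E^\alpha_t$.

The relation $C^{Ags}_t$ may be finer than $\bigcap_\alpha C^\alpha_t$. We repair this with the summation device of [21, 13], also used in [19].

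**Lemma 1.** *Let $n$ be the nesting depth of $Y$ in $\varphi$. Then $\varphi$ is $\Gamma$-satisfiable iff it holds at some pair $(w,n)$ of a $\Gamma$-system. In that case the frame can be chosen so that all histories have order type $\mathbb Z$.*

*Proof.* $(\Rightarrow)$ Let $W$ be the set of situations. Relate $w$ and $v$ by $B_t$, $C^\alpha_t$, $C^{Ags}_t$ or $E^\alpha_t$ when $w^{+t}$ and $v^{+t}$ have, respectively, the same moment, the same moment and $\alpha$-cell, the same moment and $Ags$-cell, or the same $\sim_\alpha$-class. Give $(w,t)$ the atoms of $w^{+t}$.

A history contains all predecessors of each of its moments. Together with $(\mathtt{NC})$ this gives (S1). Conditions (S2), (S3) and those in $\Gamma$ are inherited directly. For (S4), let $m_t$ be the moment of $w_t^{+t}$. Then $m_t$ and $m_{t+1}$ are consecutive on the history of $w_{t+1}$, so no moment lies between them. Extend $\{m_t:t\in\mathbb N\}$ to a history $h$ and take $w=\langle m_0,h\rangle$.

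By induction, $(w,t)$ and $w^{+t}$ agree on formulas of $Y$-depth at most $t$. Every situation has the form $w^{+n}$, so the claim follows.

$(\Leftarrow)$ Take an abelian group $\mathbb G$ with $|\mathbb G|\ge|W|$. For each $t$ and each class $c$ of $\bigcap_\alpha C^\alpha_t$, fix a surjection $f_{t,c}:\mathbb G\to c$. A *$t$-step from $w$* is a pair $(v,\vec g)\in W\times\mathbb G^{Ags}$ such that
$$v\,B_t\,w\qquad\text{and}\qquad v\;C^{Ags}_t\;f_{t,c}\Big(\sum_\alpha g_\alpha\Big),$$
where $c$ is the class of $v$. Every $v$ with $vB_tw$ occurs in such a step, and any one coordinate $g_\alpha$ can be prescribed. With several agents this is done by adjusting another coordinate. With one agent the second requirement is vacuous, by (S1).

The moments of level $t\ge0$ are the sequences $w_0(w_1,\vec g_1)\cdots(w_t,\vec g_t)$ in which each $(w_{s+1},\vec g_{s+1})$ is an $s$-step from $w_s$. They are ordered by extension. Below all of them we put one moment at each negative level, with vacuous choices. Histories then have order type $\mathbb Z$ and correspond to infinite sequences.

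For a history $h$, use (S4) to choose a run $\pi h$ with $\pi h\,B_t\,w_t$ for all $t$. If the sequence $(w_t)$ is eventually constant, let $\pi h$ be its eventual value. Thus $\pi$ is onto $W$.

Let two histories take the steps $(v,\vec g)$ and $(v',\vec g')$ at a moment of level $t\ge0$. Put them in the same $\alpha$-cell iff $vC^\alpha_tv'$ and $g_\alpha=g'_\alpha$. Then $(\mathtt{NC})$ is immediate. For $(\mathtt{IA})$, a selection of cells determines a vector $\vec g$ and, by (S2), a class $c$. The histories taking the step $(f_{t,c}(\sum_\alpha g_\alpha),\vec g)$ lie in all the selected cells.

Put $\langle m,h\rangle\sim_\alpha\langle m',h'\rangle$ iff $m$ and $m'$ have the same level $t$, and either $t<0$ or $\pi h\,E^\alpha_t\,\pi h'$. Then (S3) gives $(\mathtt{NoF})$. At level $t\ge0$, give $\langle m,h\rangle$ the atoms of $(\pi h,t)$.

*Claim.* If $m\in h$ has level $t\ge0$, then $\pi$ maps $H_m$, the $\alpha$-cell of $h$, and the $Ags$-cell of $h$ onto the classes of $\pi h$ under $B_t$, $C^\alpha_t$ and $C^{Ags}_t$, respectively.

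If a history takes the step $(v,\vec g)$ at $m$, its image is $B_{t+1}$-related to $v$, so it has the same three classes as $v$. This shows that the first two maps go into the stated classes. So does the third, because the steps in one $Ags$-cell share $c$ and $\vec g$. For surjectivity, let $h$ take the step $(v,\vec g)$, and let $v'$ be in the relevant class. There is a step $(v',\vec g')$ at $m$, with $g'_\alpha=g_\alpha$ in the second case and $\vec g'=\vec g$ in the third. Take this step and then repeat $v'$ forever. This proves the claim.

The claim and the surjectivity of $\pi$ show, by induction, that $\langle m,h\rangle$ and $(\pi h,t)$ agree on formulas of $Y$-depth at most $t$. The claim also transfers each condition in $\Gamma$ to the levels $t\ge0$. At negative levels these conditions hold trivially. ∎

## Appendix B. From Games to Formulas

### B.1 Certificates

A *tiling system* consists of a finite non-empty set $D$ disjoint from $\mathbb B$, subsets $D_0,D_*\subseteq D$, and relations $\mathrm{Ver}\subseteq D\times D$ and $\mathrm{Hor}\subseteq(\mathbb B\cup D)\times D$.

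A *stack* is a non-empty finite or infinite word $c$ over $D$ whose first letter is in $D_0$ and whose consecutive letters are related by $\mathrm{Ver}$. We write $r\lhd c$ if $c$ is a stack, $r$ is a word of the same length, and $(r_t,c_t)\in\mathrm{Hor}$ for all $t$. A stack $c$ is *extendable* if there is an infinite sequence $c\lhd c^1\lhd c^2\lhd\cdots$. By compactness, an infinite stack is extendable iff all its prefixes $c_{\le t}$ are.

A *certificate* for $\gamma\in\mathbb B^\omega$ is an extendable stack $c$ with $\gamma\lhd c$ that has infinitely many letters in $D_*$. The next lemma is Harel's recurring-domino construction [6], with an input word added.

**Lemma 2.** *From an index of a $\Sigma^1_1$ set $A\subseteq\mathbb B^\omega$ one can compute a tiling system in which $\gamma$ has a certificate iff $\gamma\in A$.*

*Proof.* Take a recursive $R$ such that $\gamma\in A$ iff some $y\in\mathbb N^\omega$ satisfies $R(\gamma_{\le k},y_{\le k})$ for all $k$. Consider a nondeterministic machine with two heads on a one-way infinite, two-track tape. At step $t$ it receives $\gamma_t$, which the first head records in cell $t$. The second head works in stages. In stage $k$ it guesses $y_k$ and, once $\gamma_{\le k}$ is recorded, tests $R(\gamma_{\le k},y_{\le k})$. If the test fails the machine halts. Otherwise it passes through a special state. So $\gamma\in A$ iff some computation on $\gamma$ visits that state infinitely often.

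Encode infinite computations as tilings of $\mathbb N\times\mathbb N$ in the usual way, with the $j$-th stack describing cell $j$ over time. Let every tile at height $t$ also record the whole instruction executed at step $t$, including the letter received. Let $D_0$ consist of the tiles of the initial configuration, and $D_*$ of those recording the special state. Let $\mathrm{Hor}$ relate $a\in\mathbb B$ to the tiles for cell $0$ whose instruction receives $a$. The certificates for $\gamma$ are then exactly the first stacks of the required computations. ∎

### B.2 Proof of Proposition 1

Take the tiling system for $A$ and write $K$ for $K_\alpha$. We use atoms $\mathsf r_a$ for $a\in\mathbb B\cup D$, atoms $\mathsf c_e$ for $e\in D$, and two further atoms $\mathit{eq}$ and $\mathit{fit}$. Put $\mathit{play}_i=\mathsf r_{(i,0)}\vee\mathsf r_{(i,1)}$ and $\mathit{play}=\mathit{play}_0\vee\mathit{play}_1$.

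Let $\chi$ be the conjunction of the following.

1. Exactly one $\mathsf r_a$ and exactly one $\mathsf c_e$ is true, and $\mathsf r_a\to\Box\mathsf r_a$ and $\mathsf c_e\to K\mathsf c_e$ for all $a,e$.
2. $X\mathit{eq}\to\mathit{eq}$, and $\mathit{eq}\to\bigvee_{e\in D}(\mathsf r_e\wedge\mathsf c_e)$.
3. $X\mathit{fit}\to\mathit{fit}$, and $\mathit{fit}\to\bigvee_{(a,e)\in\mathrm{Hor}}(\mathsf r_a\wedge\mathsf c_e)$, and $X\mathit{fit}\to\bigvee_{(e,e')\in\mathrm{Ver}}(\mathsf c_e\wedge X\mathsf c_{e'})$.
4. $\mathit{fit}\to\hat K\mathit{eq}$, and $\mathit{eq}\to\Diamond\mathit{fit}$.
5. $\mathit{play}\to(\Diamond X\mathit{play}_0\wedge\Diamond X\mathit{play}_1)$.

Let $\xi$ be the conjunction of the following.

6. $\mathit{fit}\to\bigvee_{e\in D_0}\mathsf c_e$.
7. $G\,\mathit{play}\to\big(G\mathit{fit}\wedge GF\bigvee_{e\in D_*}\mathsf c_e\big)$.

Writing $\mathsf A$ for $\Box K\Box$, we set
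$$\theta_A=\mathsf A(G\chi\wedge\xi)\wedge\neg\mathsf A\neg\mathit{play}_0\wedge\neg\mathsf A\neg\mathit{play}_1 .$$
By Lemma 1 we may work with uniform systems at time $0$.

**From a model to a strategy.** Let $\theta_A$ hold at $(w_*,0)$, and let $W_0$ be the set of runs over which $\mathsf A$ quantifies there. By uniformity $B_0$ and $E^\alpha_0$ commute, so $W_0$ is closed under both. It is therefore closed under all $B_t$ and $E^\alpha_t$. On $W_0$, the formula $\chi$ holds at all times and $\xi$ holds at time $0$.

By (1), each $w\in W_0$ spells out a word $r(w)$ with the $\mathsf r$-atoms and a word $c(w)$ with the $\mathsf c$-atoms. By (1), (S1) and (S3), runs related by $B_t$ agree on $r_{\le t}$, and runs related by $E^\alpha_t$ agree on $c_{\le t}$. By (2), $\mathit{eq}$ at $(w,t)$ implies $r(w)_{\le t}=c(w)_{\le t}$. By (3) and (6), $\mathit{fit}$ at $(w,t)$ implies $r(w)_{\le t}\lhd c(w)_{\le t}$.

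Suppose $\mathit{fit}$ holds at $(w,t)$. By (4) there are runs with $wE^\alpha_tvB_tw'$ such that $\mathit{eq}$ holds at $(v,t)$ and $\mathit{fit}$ holds at $(w',t)$. Hence
$$c(w)_{\le t}=c(v)_{\le t}=r(v)_{\le t}=r(w')_{\le t}\lhd c(w')_{\le t}.$$
Repeating the argument from $w'$ shows that $c(w)_{\le t}$ is extendable. With (7) we obtain:

$(\ast)$ If $w\in W_0$ and $r(w)\in\mathbb B^\omega$, then $c(w)$ is a certificate for $r(w)$, and so $r(w)\in A$.

Using the last two conjuncts of $\theta_A$ and (5), choose for every bit string $x_0\dots x_t$ a run $w_{x_0\dots x_t}\in W_0$ that satisfies $\mathit{play}_{x_t}$ at time $t$, in such a way that $w_{x_0\dots x_{t+1}}B_t\,w_{x_0\dots x_t}$. Let II answer $x_0\dots x_t$ with the second bit of $r(w_{x_0\dots x_t})_t$. For any infinite sequence $x$ of moves by I, (S4) gives a run $w$ with $wB_tw_{x_0\dots x_t}$ for all $t$. The resulting play is $r(w)$, which lies in $A$ by $(\ast)$.

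**From a strategy to a model.** Let $f$ be a winning strategy for II. Let $\mathcal R$ consist of the infinite plays that follow $f$, together with the words formed by a finite, possibly empty, play that follows $f$ and then an arbitrary element of $D^\omega$. The set $\mathcal R$ is topologically closed. Put
$$W=\{(r,c)\in\mathcal R\times D^\omega:\text{ if }r\in\mathbb B^\omega\text{ then }c\text{ is a certificate for }r\}.$$
Let $B_t$ and all choice relations at $t$ be agreement on $r_{\le t}$. Let every agent's epistemic relation at $t$ be agreement on $c_{\le t}$.

Conditions (S1)–(S3) are clear. Condition (S4) holds because $\mathcal R$ is closed and, since $f$ is winning, every $r\in\mathcal R$ occurs in a run. Any finite prefix of a word in $\mathcal R$ can be continued with letters of $D$, and can then be paired with any $c\in D^\omega$. So every $B_t$-class meets every $E^\alpha_t$-class, and the system is uniform.

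At $((r,c),t)$, let the true $\mathsf r$-atom be $\mathsf r_{r_t}$ and the true $\mathsf c$-atom be $\mathsf c_{c_t}$. Make $\mathit{eq}$ true iff $c_{\le t}$ is an extendable stack and $r_{\le t}=c_{\le t}$. Make $\mathit{fit}$ true iff $c_{\le t}$ is an extendable stack and $r_{\le t}\lhd c_{\le t}$.

Then (1)–(3), (6) and (7) hold by definition. For (4), if $\mathit{fit}$ holds at $((r,c),t)$, then $\mathit{eq}$ holds at $((c,c),t)$. If $\mathit{eq}$ holds at $((r,c),t)$, then $r\in D^\omega$ and $r_{\le t}\lhd c'_{\le t}$ for some $c'\in D^\omega$ with $c'_{\le t}$ extendable. So $\mathit{fit}$ holds at $((r,c'),t)$. Finally, (5) and the last two conjuncts of $\theta_A$ hold because $f$ answers both moves of I. ∎

### B.3 Proof of Proposition 2

Take a new atom $\mathit{end}$ and put $K'\psi=K[\alpha](\mathit{end}\to\psi)$. Obtain $\theta'_A$ by making three changes to $\chi$:

- replace $\mathsf c_e\to K\mathsf c_e$ by $\mathsf c_e\leftrightarrow K'\mathsf c_e$;
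- replace $\hat K\mathit{eq}$ by $\neg K'\neg\mathit{eq}$;
- add the conjunct $\mathit{end}\wedge\mathit{eq}\to[\alpha]\mathit{eq}$.

Since $\psi$ is equivalent to $XY\psi$, both $\mathsf A$ and $K'$ can be written in the required forms.

In a uniform system $\theta'_A$ implies $\theta_A$. Indeed, $K'\mathsf c_e$ is constant on $E^\alpha_t$-classes, and the added conjunct makes $\neg K'\neg\mathit{eq}$ imply $\hat K\mathit{eq}$.

Conversely, given a winning strategy, enlarge the system of B.2. Add a run $(r,c,k)$ for each $(r,c)\in W$ and each $k\in\mathbb N$ such that $r_t\in D$ for all $t>k$. At times $t\le k$, this run has the same $B_t$-class, epistemic classes and old atoms as $(r,c)$. At times $t>k$, it is alone in these classes, keeps the $\mathsf r$- and $\mathsf c$-atoms of $(r,c)$, and falsifies $\mathit{eq}$ and $\mathit{fit}$. Let $\mathit{end}$ hold exactly at the pairs $((r,c,k),t)$ with $t\ge k$. Put $C^\alpha_t=C^{Ags}_t=B_{t+1}$, and $C^\beta_t=B_t$ for $\beta\ne\alpha$.

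This is again a uniform system, since any new descending chain of $B_t$-classes ends in a singleton. Wherever $\mathit{end}$ holds, the $\alpha$-cell is a singleton. So the added conjunct is true, and $K'\psi$ is equivalent to $K(\mathit{end}\to\psi)$. For each pair $(w,t)$ there is a run $E^\alpha_t$-related to $w$ that satisfies $\mathit{end}$ and the same old atoms at time $t$. Hence the two replaced conjuncts hold. The remaining ones are verified as before. ∎

## Appendix C. Upper Bounds

Fix $\varphi$ and $\Gamma$. If $Ags=\{\alpha\}$, replace $[Ags]$ by $[\alpha]$ throughout $\varphi$. Let $\mathrm{Sub}$ be the set of subformulas of $\varphi$, and let $n$ be its $Y$-depth. By the *depth* of a formula we mean the nesting depth of its non-temporal modalities. Let $\ell$ be the depth of $\varphi$.

Call $\Gamma$ *bounded* if it contains $(\mathtt{OAC})$ or some $(\mathtt{BF}_d)$. We fix a parameter $d$ as follows.

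- If $\Gamma$ contains $(\mathtt{OAC})$, or $\Gamma=\emptyset$, then $d=1$.
- For any other bounded $\Gamma$, $d$ is least with $(\mathtt{BF}_d)\in\Gamma$.
- If $\Gamma=\{(\mathtt{Unif\text{-}H})\}$, then $d=\infty$.

### C.1 Trees of Types

A *type* is a set $\tau\subseteq\mathrm{Sub}$ that respects $\neg$ and $\wedge$ and contains $\psi$ whenever it contains some $K_\alpha\psi$. A *thread* is an infinite sequence $\sigma$ of types that respects the truth conditions of $X$, $Y$ and $U$. The threads form an $\omega$-regular language. The *window* $\sigma[t]$ consists of the last $\min(t,d)+1$ letters of $\sigma_0\dots\sigma_t$.

Let $\kappa_\alpha(\tau)$ be the set of formulas $K_\alpha\psi$ in $\tau$. We apply $\kappa_\alpha$ to words letter by letter. Define three equivalences on types.

- $\equiv_\Box$ relates all types.
- $\tau\equiv_{[\alpha]}\tau'$ iff they contain the same formulas $[\alpha]\psi$ and, in case $(\mathtt{OAC})\in\Gamma$, also $\kappa_\alpha(\tau)=\kappa_\alpha(\tau')$.
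- $\tau\equiv_{[Ags]}\tau'$ iff $\tau\equiv_{[\alpha]}\tau'$ for all $\alpha$ and they contain the same formulas $[Ags]\psi$.

Below, $\triangle$ ranges over $\Box$, the $[\alpha]$, and $[Ags]$. A set $\Theta$ of types is *coherent* if it meets two requirements. First, for $\triangle\psi\in\mathrm{Sub}$ and $\tau\in\Theta$, we have $\triangle\psi\in\tau$ iff $\psi$ belongs to every $\tau'\in\Theta$ with $\tau'\equiv_\triangle\tau$. Second, for any family $(\tau_\alpha)_{\alpha\in Ags}$ in $\Theta$, some $\tau\in\Theta$ satisfies $\tau\equiv_{[\alpha]}\tau_\alpha$ for all $\alpha$.

**Definition 5.** A *label for level $t$* is a non-empty set of words of types, each of length $\min(t,d)+1$, such that:

- **(L1)** Their last letters form a coherent set.
- **(L2)** If $t\ge1$, their next-to-last letters are pairwise $\equiv_{[Ags]}$-equivalent.
- **(L3)** If $\Gamma$ is bounded and $t\ge d$, their first letters agree on every $\kappa_\alpha$.

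Consider a rooted tree of height $\omega$ without leaves, in which each node $x$ carries a label $\lambda(x)$ for its level. A *run* of it is a pair $(b,\sigma)$, where $b=b_0b_1\dots$ is a branch, $\sigma$ is a thread, and $\sigma[t]\in\lambda(b_t)$ for all $t$. The tree is a *$\varphi$-tree* if:

- **(T1)** Every branch occurs in a run.
- **(T2)** For every node $x$ of level $t$ and every $u\in\lambda(x)$, some run has $b_t=x$ and $\sigma[t]=u$.

It *contains $\varphi$* if $\varphi\in\sigma_n$ for one of its runs.

**From systems to trees.** Let $N=\{0,\dots,M\}$ if $d<\infty$, where $M$ is the number of words of types of length at most $d+1$. Let $N=\mathbb N$ if $d=\infty$.

In a $\Gamma$-system, let $\sigma^w$ be the thread of subformulas true along $w$, and put $\lambda_t(w)=\{\sigma^v[t]:vB_tw\}$. This is a label for level $t$. For (L1), runs related by the relation for $\triangle$ have $\equiv_\triangle$-equivalent types, and equivalent types within a $B_t$-class contain the same formulas $\triangle\psi$. With reflexivity this gives the first requirement of coherence, and (S2) gives the second. Condition (L2) follows from (S1), and (L3) from $B_t\subseteq E^\alpha_{t-d}$.

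For $w\in W$, assign a run $w_x$ to each $x\in N^*$, starting with $w_\varepsilon=w$. If $x$ has level $t$, put $w_{x0}=w_x$. Choose the runs $w_{xi}$, for $i\ge1$, in the $B_t$-class of $w_x$ so that their windows at $t$ exhaust $\lambda_t(w_x)$. Let $\mathcal T_w$ be the tree $N^*$ with $\lambda(x)=\lambda_t(w_x)$.

**Lemma 3.** *$\mathcal T_w$ is a $\varphi$-tree in which (T1) and (T2) are witnessed by threads of the form $\sigma^v$. The labels on the path to a node $x$ of level $t$ are $\lambda_0(w_x),\dots,\lambda_t(w_x)$, and $(0^\omega,\sigma^w)$ is a run.*

*Proof.* If $x'$ is the prefix of $x$ of level $s$, then $w_xB_sw_{x'}$. This gives the second sentence of the lemma. Condition (T1) follows from (S4). Condition (T2) is witnessed by the runs $(xi0^\omega,\sigma^{w_{xi}})$. ∎

**From trees to systems.** For runs $(b,\sigma)$ and $(b',\sigma')$ of a $\varphi$-tree, let $B_t$ hold iff $b_t=b'_t$. Let $C^\alpha_t$, respectively $C^{Ags}_t$, hold iff moreover $\sigma_t\equiv_{[\alpha]}\sigma'_t$, respectively $\sigma_t\equiv_{[Ags]}\sigma'_t$.

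**Lemma 4.** *On any set of runs of a $\varphi$-tree that suffices to witness (T1) and (T2), these relations satisfy (S1), (S2) and (S4). Moreover, for $\triangle\psi\in\mathrm{Sub}$, we have $\triangle\psi\in\sigma_t$ iff $\psi\in\sigma'_t$ for all runs $(b',\sigma')$ related to $(b,\sigma)$ by the relation for $\triangle$ at time $t$.*

*Proof.* Condition (S1) follows from (L2), and (S4) from (T1). By (T2), the types at time $t$ of the runs through a node are exactly the last letters in its label. So (L1) gives the rest. ∎

### C.2 States of Knowledge

In this subsection $\Gamma\ne\emptyset$. For a label $\lambda$ we define its *observation* $o_\alpha(\lambda)$. If $(\mathtt{Unif\text{-}H})\in\Gamma$, it is the set $\{\kappa_\alpha(u):u\in\lambda\}$. Otherwise it is the common value of $\kappa_\alpha$ given by (L3), or a dummy symbol at levels below $d$.

Let $x$ be a node with labels $\lambda_0,\dots,\lambda_t$ on its path, and let $u\in\lambda_t$. The *$\alpha$-state* of $(x,u)$ is
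$$\big(o_\alpha(\lambda_0)\cdots o_\alpha(\lambda_t),\ \kappa_\alpha(u)\big).$$
The $\alpha$-state of a run $(b,\sigma)$ at time $t$ is that of $(b_t,\sigma[t])$. More generally, we call any pair $(y,z)$ of a non-empty word of observations and the $\kappa_\alpha$-image of a window an $\alpha$-state.

If $d<\infty$, then by (L3) the first component of a run's state at $t$ determines $\kappa_\alpha(\sigma_s)$ for all $s\le t-d$. So in all cases the state determines $\kappa_\alpha(\sigma_0\dots\sigma_t)$, and hence all earlier states of the run.

A *demand* at an $\alpha$-state $(y,z)$ is a formula $\psi$ such that $K_\alpha\psi\in\mathrm{Sub}$ is missing from the last letter of $z$. A tree *meets* this demand if some pair $(x,u)$ in it has state $(y,z)$ and $\psi$ is missing from the last letter of $u$. A family of trees is *$\alpha$-closed* if every demand at an $\alpha$-state occurring in one of its members is met by one of its members.

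**Lemma 5.** *If $\varphi$ is $\Gamma$-satisfiable, then there is a family of $\varphi$-trees on $N^*$ that is $\alpha$-closed for all $\alpha$ and has a member containing $\varphi$.*

*Proof.* Take a system as in Lemma 1 and the family $\{\mathcal T_w:w\in W\}$. Some member contains $\varphi$. Let $\mathrm{st}(w,t)$ be the $\alpha$-state of $(0^t,\sigma^w[t])$ in $\mathcal T_w$. By Lemma 3, every $\alpha$-state occurring in the family has this form.

We claim that $wE^\alpha_tv$ implies $\mathrm{st}(w,t)=\mathrm{st}(v,t)$. By (S3), $wE^\alpha_sv$ for all $s\le t$, so $\sigma^w$ and $\sigma^v$ agree on $\kappa_\alpha$ up to time $t$. This suffices if $(\mathtt{Unif\text{-}H})\notin\Gamma$. Otherwise, let $s\le t$. By uniformity, each run in the $B_s$-class of $w$ is $E^\alpha_s$-related to a run in the $B_s$-class of $v$, and conversely. Runs so related agree on $\kappa_\alpha$ up to time $s$. Hence $o_\alpha(\lambda_s(w))=o_\alpha(\lambda_s(v))$, which proves the claim.

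Now let $\psi$ be a demand at $\mathrm{st}(w,t)$. Then $K_\alpha\psi$ fails at $(w,t)$, so $\psi$ fails at some $(v,t)$ with $wE^\alpha_tv$. By the claim, $\mathcal T_v$ meets the demand. ∎

**Lemma 6.** *Consider an indexed family of $\varphi$-trees, each with a rank in $\mathbb N$, and for each $\alpha$ a partition of the family into $\alpha$-clusters. Suppose that:*

- *ranks within a cluster differ by at most $1$;*
- *every $\alpha$-cluster with a member of positive rank is $\alpha$-closed;*
- *some tree of rank $\ell$ contains $\varphi$.*

*Then $\varphi$ is $\Gamma$-satisfiable.*

*Proof.* Let $W$ be the disjoint union of the sets of runs of the trees, with the relations of Lemma 4 inside each tree. Read the atoms off the threads. Let $E^\alpha_t$ relate two runs iff their trees are in the same $\alpha$-cluster and they have the same $\alpha$-state at $t$. Condition (S3) holds because a state determines the earlier ones. We check the conditions that $\Gamma$ may contain.

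- $(\mathtt{Unif\text{-}H})$. Let $w'B_twE^\alpha_tv$. The $\kappa_\alpha$-image of the window of $w'$ at $t$ belongs to the observation at the node of $w$, which equals the observation at the node of $v$. By (T2), some $v'$ with $v'B_tv$ has a window with the same image. Then $w'E^\alpha_tv'$.
- $(\mathtt{BF}_d)$. Runs through the same node of level $t+d$ have the same observations up to level $t+d$. So they agree on $\kappa_\alpha$ up to time $t$ and have the same state at $t$. The conditions with larger bounds follow.
- $(\mathtt{OAC})$. Here $d=1$. Runs related by $C^\alpha_t$ have the same observations up to level $t$. They agree on $\kappa_\alpha$ at time $t$ by the definition of $\equiv_{[\alpha]}$, and at earlier times by (L3).

So we have a $\Gamma$-system. We show by induction on $\psi\in\mathrm{Sub}$ that, on any run $(b,\sigma)$ of a tree whose rank is at least the depth of $\psi$, the formula $\psi$ holds at time $t$ iff $\psi\in\sigma_t$.

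The Boolean and temporal cases follow from the definition of threads, and the cases for $\triangle$ from Lemma 4. Consider $K_\alpha\psi$. The induction hypothesis for $\psi$ applies throughout the $\alpha$-cluster, and this cluster is $\alpha$-closed. If $K_\alpha\psi\in\sigma_t$, then every $E^\alpha_t$-related run has $K_\alpha\psi$, and hence $\psi$, in its type at $t$. If $K_\alpha\psi\notin\sigma_t$, then closure and (T2) give a related run whose type at $t$ omits $\psi$.

Thus $\varphi$ holds on some run at time $n$, and Lemma 1 applies. ∎

In particular, the converse of Lemma 5 holds, for trees of any shape: use one cluster for each agent and give all trees rank $\ell$.

### C.3 Proof of Proposition 3

Here $d=\infty$, so windows are entire prefixes. A *position* of height $t$ is a pair $(\lambda_0\dots\lambda_t,u)$, where each $\lambda_s$ is a label for level $s$ and $u\in\lambda_t$. It has $\alpha$-states, defined as in C.2.

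We define a game between Builder and Challenger. Builder opens with a position of height $n$ whose window has $\varphi$ in its last letter. At a position $(\lambda_0\dots\lambda_t,u)$, Challenger picks $s\le t$ and $u'\in\lambda_s$, and makes one of two requests.

- *Extension.* Builder must reply with a position of the form $(\lambda_0\dots\lambda_s\lambda,\,u'\tau)$.
- *Query.* Challenger names an agent $\alpha$ and a demand $\psi$ at the $\alpha$-state of $(\lambda_0\dots\lambda_s,u')$. Builder must reply with a position that has the same $\alpha$-state and whose window omits $\psi$ from its last letter.

An extension is *straight* if $s=t$, and *passive* if also $u'=u$. Builder loses if she cannot move. She wins an infinite play iff the following two conditions hold.

- **(W1)** If all but finitely many requests are straight extensions, so that the label sequences converge to some $\lambda_0\lambda_1\dots$, then there is a thread $\sigma$ with $\sigma[t]\in\lambda_t$ for all $t$.
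- **(W2)** If all but finitely many requests are passive extensions, then the limit of the windows is such a thread.

At every turn the legal moves form a finite set that can be computed, so moves can be coded by blocks of bits, with Builder as player II. Her payoff set is $\Sigma^1_1$, uniformly in $\varphi$. It remains to show that she has a winning strategy iff $\varphi$ is satisfiable.

Suppose $\varphi$ is satisfiable, and take the family of Lemma 5. Builder maintains a tree of the family and a run $(b,\sigma)$ of it, such that the current position is $(\lambda(b_0)\dots\lambda(b_t),\sigma[t])$. After a passive extension she keeps the run. After any other extension she uses (T2) to pass to a run of the same tree through $b_s$ with window $u'$. After a query she uses closure and (T2) to choose a new tree and run. If eventually all requests are straight extensions, her current nodes follow a branch of a single tree, and (T1) gives (W1). If eventually all are passive, her run stabilizes, which gives (W2).

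Conversely, fix a winning strategy. Let $\rho$ be a finite play that follows it and ends in a position $(\lambda_0\dots\lambda_t,u)$. We define a tree $\mathcal T^\rho$. It has a stem of nodes $x_0,\dots,x_t$ labeled $\lambda_0,\dots,\lambda_t$. Its other nodes are the finite plays that follow the strategy and continue $\rho$ by one arbitrary extension and then any number of straight extensions. A play that continues $\rho$ by a single extension at $s$ is a child of $x_s$. A longer play is a child of the play one round shorter. Each play is labeled with the last label of its final position.

Every branch of $\mathcal T^\rho$ leaves the stem, and so corresponds to an infinite play to which (W1) applies. This gives (T1). Given a node and a word $u'$ in its label, let Challenger request an extension at that node with $u'$, and be passive afterwards. Then (W2) gives the run required by (T2). So $\mathcal T^\rho$ is a $\varphi$-tree.

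Any demand at a state occurring in $\mathcal T^\rho$ can be put as a query. For a stem node the query is made after $\rho$, and for any other node it is made after the play that constitutes the node. If $\rho'$ is the play ending with Builder's reply, then $\mathcal T^{\rho'}$ meets the demand at the top of its stem. So the family of all $\mathcal T^\rho$ is $\alpha$-closed for every $\alpha$. The tree of the opening move contains $\varphi$, and Lemma 6 shows that $\varphi$ is satisfiable. ∎

### C.4 Proof of Proposition 4 for Bounded $\Gamma$

We use the following standard facts about monadic second-order logic (MSO) over a full tree of finite degree [18, 16, 22]. All of them are effective.

- The MSO theory of the tree is decidable.
- MSO formulas, nondeterministic parity automata and alternating parity automata define the same sets of labeled trees.
- A set of nodes definable without parameters is a regular language, and a definable set of labelings of the leftmost branch is $\omega$-regular.

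Since $d<\infty$, there are finitely many labels, and the set $O_\alpha$ of observations is finite. Being a $\varphi$-tree on $N^*$ is MSO-definable, because a run is a branch with an $\omega$-regular labeling. A set $S$ of $\alpha$-states amounts to finitely many subsets $\{y:(y,z)\in S\}$ of $O_\alpha^*$. We call $S$ *regular* if all of them are.

We define sets $S^\alpha_j$ of $\alpha$-states by recursion on $j$, for all agents at once. Let $S^\alpha_0$ contain all $\alpha$-states. For a set $S$ of $\alpha$-states, let $\mathcal F^\alpha_j(S)$ be the set of $\varphi$-trees on $N^*$ whose $\alpha$-states lie in $S$ and whose $\beta$-states lie in $S^\beta_j$ for all $\beta\ne\alpha$. Call $S$ *$j$-good* if every demand at a state in $S$ is met by a member of $\mathcal F^\alpha_j(S)$. Since $\mathcal F^\alpha_j$ is monotone, any union of $j$-good sets is $j$-good. Let $S^\alpha_{j+1}$ be the largest $j$-good set.

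The next proof runs an alternating automaton on the tree of observations, as is done in synthesis under incomplete information [12].

**Lemma 7.** *Each $S^\alpha_j$ is regular, and automata for it can be computed.*

*Proof.* The case $j=0$ is trivial. Assume the claim for $j$ and all agents, and fix $\alpha$, $z$ and $\psi$. Consider the $\varphi$-trees on $N^*$ with exactly one marked node such that:

- the $\beta$-states lie in $S^\beta_j$ for all $\beta\ne\alpha$;
- the label of the marked node contains some $u$ with $\kappa_\alpha(u)=z$ whose last letter omits $\psi$.

By the induction hypothesis this class is MSO-definable. Let $\mathcal A$ be a nondeterministic parity automaton for it, with initial state $q_{\mathrm{in}}$.

Given a set $S$ of $\alpha$-states and a word $y_*\in O_\alpha^*$, consider the following game. Its positions are pairs $(q,y)$ of a state of $\mathcal A$ and a word in $O_\alpha^*$, and it starts at $(q_{\mathrm{in}},\varepsilon)$. At $(q,y)$, the first player picks a transition from $q$, which reads a label $\lambda$ and possibly a mark, and has successor states $(q_i)_{i\in N}$. With $y'=y\,o_\alpha(\lambda)$, the transition must satisfy two requirements:

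- $(y',\kappa_\alpha(u))\in S$ for all $u\in\lambda$;
- $y'=y_*$ if it reads a mark.

The second player picks $i\in N$, and the game moves to $(q_i,y')$. The first player wins the infinite plays that satisfy the parity condition of $\mathcal A$.

A winning strategy for the first player amounts to a marked tree together with an accepting run of $\mathcal A$ on it, such that all $\alpha$-states of the tree lie in $S$ and the marked node has observation word $y_*$. So she wins iff some member of $\mathcal F^\alpha_j(S)$ meets the demand $\psi$ at $(y_*,z)$.

This is the acceptance game of an alternating parity automaton on the tree $O_\alpha^*$ labeled by $S$ and $y_*$. The two requirements are checked by sending an extra copy to the child $y'$. Hence "the first player wins" is an MSO property of $(S,y_*)$. There are finitely many pairs $(z,\psi)$, so "$S$ is $j$-good" is MSO-definable. The largest $j$-good set is therefore definable without parameters, and so it is regular. ∎

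**Lemma 8.** *$\varphi$ is $\Gamma$-satisfiable iff some $\varphi$-tree on $N^*$ contains $\varphi$ and has all its $\alpha$-states in $S^\alpha_\ell$, for every $\alpha$.*

*Proof.* $(\Rightarrow)$ Take the family of Lemma 5, and let $S^\alpha$ be the set of $\alpha$-states occurring in it. If $S^\beta\subseteq S^\beta_j$ for all $\beta$, then the family is included in $\mathcal F^\alpha_j(S^\alpha)$, so $S^\alpha$ is $j$-good. By induction, $S^\alpha\subseteq S^\alpha_j$ for all $\alpha$ and $j$. The member containing $\varphi$ is the required tree.

$(\Leftarrow)$ We build clusters in layers, as is usual for fusions of modal logics [11]. We maintain the following invariant: a tree of rank $j$ that has no $\alpha$-cluster yet has its $\alpha$-states in $S^\alpha_j$.

Start with the given tree, at rank $\ell$. Whenever a tree of rank $j+1$ has no $\alpha$-cluster, form one from that tree and fresh copies, of rank $j$, of all members of $\mathcal F^\alpha_j(S^\alpha_{j+1})$. The new trees satisfy the invariant. All $\alpha$-states of the cluster lie in the $j$-good set $S^\alpha_{j+1}$, so the cluster is $\alpha$-closed. Finally, give the trees of rank $0$ singleton clusters where they have none. Lemma 6 now applies. ∎

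By Lemma 7, the criterion in Lemma 8 is expressed by an MSO sentence over $N^*$ that can be computed from $\varphi$. So it is decidable. ∎

### C.5 Proof of Proposition 4 for $\Gamma=\emptyset$

Here nothing ties knowledge to moments, so we build clusters from single runs.

Let $Q$ be a set of threads. A *$Q$-tree* is a $\varphi$-tree on $N^*$ in which (T1) and (T2) are witnessed by *$Q$-runs*, that is, runs whose thread lies in $Q$. Call $Q$ *$\alpha$-closed* if, whenever $\sigma\in Q$ and $K_\alpha\psi\in\mathrm{Sub}\setminus\sigma_t$, some $\sigma'\in Q$ satisfies $\kappa_\alpha(\sigma'_{\le t})=\kappa_\alpha(\sigma_{\le t})$ and $\psi\notin\sigma'_t$. Let $Q^\alpha$ be the largest $\alpha$-closed subset of $Q$.

Let $Q_0$ be the set of all threads, and put
$$Q_{j+1}=\Big\{\sigma\in\bigcap_\alpha Q_j^\alpha:\ (0^\omega,\sigma)\text{ is a run of some }Q_j\text{-tree}\Big\}.$$

*Each $Q_j$ is effectively $\omega$-regular.* Suppose that $Q=Q_j$ is. The requirement concerning $Q$-trees is an MSO property of a labeling of the leftmost branch, so it is $\omega$-regular.

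It remains to treat $Q^\alpha$. For a set $S$ of non-empty finite words of $\kappa_\alpha$-values, put
$$Q[S]=\{\sigma\in Q:\kappa_\alpha(\sigma_{\le t})\in S\text{ for all }t\}.$$
Call $S$ *good* if the following holds: for each $y\in S$ of length $t+1$ and each $K_\alpha\psi\in\mathrm{Sub}$ missing from its last letter, some $\sigma\in Q[S]$ has $\kappa_\alpha(\sigma_{\le t})=y$ and $\psi\notin\sigma_t$. A thread is a labeling of one branch of the tree of these words, so goodness is MSO-definable there. Hence the largest good set $S_{\max}$ is regular. If $S$ is good, then $Q[S]$ is $\alpha$-closed. Conversely, the words $\kappa_\alpha(\sigma_{\le t})$ with $\sigma\in Q^\alpha$ form a good set. So $Q^\alpha=Q[S_{\max}]$, which is $\omega$-regular.

*The formula $\varphi$ is satisfiable iff $\varphi\in\sigma_n$ for some $\sigma\in Q_\ell$.* In any system, the set $\{\sigma^w:w\in W\}$ is $\alpha$-closed for each $\alpha$, by (S3). By Lemma 3 and induction on $j$, it is included in every $Q_j$. With Lemma 1 this proves one direction.

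For the other direction we build a set of runs. Each run has a rank $j$ and a thread in $Q_j$. It will belong to one *block*, and to one $\alpha$-cluster for each $\alpha$. Start with one run of rank $\ell$ carrying the given thread. Treat each run of rank $j+1$, with thread $\sigma$, as follows.

- If it has no block, identify it with the run $(0^\omega,\sigma)$ of a fresh $Q_j$-tree. Its block consists of all $Q_j$-runs of that tree, the new ones receiving rank $j$.
- If it has no $\alpha$-cluster, form one by adding a fresh run of rank $j$ for each thread in $Q_j^\alpha$.

Give the runs of rank $0$ singleton blocks and clusters where they have none.

Define $B_t$ and the choice relations inside each block as in Lemma 4, and as the identity on singleton blocks. Let $E^\alpha_t$ relate the runs of an $\alpha$-cluster that agree on $\kappa_\alpha$ up to time $t$. Read the atoms off the threads. This is a system.

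Ranks within a block or cluster differ by at most $1$. For a run of positive rank, Lemma 4 applies to its block, and the threads of its $\alpha$-cluster form an $\alpha$-closed set. The induction in the proof of Lemma 6 therefore shows that a subformula of depth at most $j$ holds on a run of rank at least $j$ exactly when it belongs to the current type. So $\varphi$ holds on the initial run at time $n$, and it is satisfiable by Lemma 1.

Since $Q_\ell$ is effectively $\omega$-regular, the criterion is decidable. This completes the proofs of Proposition 4 and Theorem 1. ∎
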